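# A SHORT PROOF OF COMPLETE CONVERGENCE FOR DEPENDENT BOOTSTRAPPED MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the complete convergence theorem of Volodin, Ordóñez Cabrera, and Hu for dependent bootstrapped means, under their two conditions on the maximum and the sum of squares of the observations. The proof is a single recursion for the hyperbolic cosine of the centered sum. It needs neither negative dependence nor a comparison with independent sampling.

**Key words.** dependent bootstrap, complete convergence, sampling without replacement, exponential inequalities, hyperbolic cosine

## 1. Introduction

The purpose of this note is to simplify the proof of the main theorem of Volodin, Ordóñez Cabrera, and Hu [20]. That theorem, restated in section 4, imposes two growth conditions on the observations. It concludes that the deviation probabilities of the dependent bootstrapped mean decrease faster than every power of the number of observations.

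We first recall the background. The classical bootstrap, which resamples with replacement, is due to Efron [7], and strong laws for its mean go back to Athreya [3] and Csörgő [6]. Li, Rosalsky, and Ahmed [11] obtained complete convergence from exponential inequalities of Mikosch [13]. Smith and Taylor [18] proposed the dependent bootstrap, which resamples without replacement from several copies of the data, and [20] carries the result of [11] over to this scheme. Further limit theorems for it appear in [1] and [15].

The proof in [20] computes the joint distribution function of the resample and deduces negative dependence. It then quotes two properties of negatively dependent variables, which bound an exponential moment by its value under independent sampling. Finally, it estimates that value.

A shorter route is to combine Hoeffding's comparison of sampling with and without replacement [9, Theorem 4] with Bernstein's estimate; see [4, Proposition 1.4]. Written out in full, this route still has two stages, a comparison and an estimate for independent variables. The comparison can be proved by coupling [12], [5]. For exponential moments it is Maclaurin's inequality, of which a recent generalization is [2, Theorem 1].

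Two other methods are available. Serfling [16] rescales the partial sums into a martingale, and the variance-sensitive version of his method in [4] uses a second concentration argument for the conditional variances. One can also condition independent Bernoulli selections on their number, as in [17]. This loses a factor that can be as large as the square root of the resample size, whose growth the theorem does not restrict.

The proof below has no comparison stage and no rescaled martingale. In a population with total zero, the items not yet drawn add up to minus the current sum, so the next draw pulls that sum toward zero on average. In the expansion of the hyperbolic cosine, the first-order term is therefore nonpositive and can be dropped. Thus the usual computation for independent variables applies directly, to both tails at once. The only cost is a constant in the exponent, which does not affect the theorem.

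The separate ingredients are known. The conditional mean of the next draw underlies Serfling's martingale. Passing to the complementary sample is standard, and both devices occur in [10, Lemma 4]. The hyperbolic cosine is used as a potential in Spencer's balancing games [19] and in the martingale inequalities of Pinelis [14]. Exponential bounds from a restoring drift are the subject of Hajek [8]. The logarithmic choice of scale in section 4 is that of [20]. The contribution here is to combine these into a direct proof. The inequality of section 3 is not itself new, since it also follows from [9].

## 2. The dependent bootstrap

Let $\{X_n, n\ge1\}$ be arbitrary real random variables on $(\Omega,\mathcal F,\mathbf P)$, and let $m(n)$ and $k(n)$ be positive integers with $m(n)\le nk(n)$. Fix $\omega\in\Omega$ and form a population of $nk(n)$ items by taking each of $X_1(\omega),\dots,X_n(\omega)$ exactly $k(n)$ times. Draw $m(n)$ items in succession, each uniformly from those not yet drawn. Their values $\widehat X^{(\omega)}_{n,1},\dots,\widehat X^{(\omega)}_{n,m(n)}$ form the *dependent bootstrap sample*.

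We write $\mathbf P^*$ and $\mathbf E^*$ for probability and expectation over these draws, with $\omega$ fixed, and put

$$
\overline X_n(\omega)=\frac1n\sum_{i=1}^nX_i(\omega),\qquad
D_n^{(\omega)}=\frac1{m(n)}\sum_{j=1}^{m(n)}\widehat X^{(\omega)}_{n,j}-\overline X_n(\omega).
$$

All logarithms are natural.

## 3. One technical lemma

**LEMMA.** *Let $y_1,\dots,y_N\in[-1,1]$ have sum zero, and put $\sigma^2=N^{-1}\sum_{i=1}^N y_i^2$. For $0\le m\le N$, let $S_m$ be the sum of the first $m$ uniform draws without replacement from these $N$ items. Then*

$$
\mathbf E\cosh S_m\le e^{2m\sigma^2}.
$$

*Proof.* The items left after $m$ draws form a uniform sample of size $N-m$ with sum $-S_m$. Hence $\mathbf E\cosh S_m=\mathbf E\cosh S_{N-m}$, and we may assume that $m\le N/2$.

Let $0\le j<m$, let $\mathbf E_j$ denote expectation given the first $j$ draws, and let $Y$ be the next draw. The $N-j\ge N/2$ remaining items have sum $-S_j$ and sum of squares at most $N\sigma^2$, so

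$$
\mathbf E_jY=-\frac{S_j}{N-j},\qquad \mathbf E_jY^2\le2\sigma^2. \tag{1}
$$

Since $|Y|\le1$ and $\sum_{l\ge2}1/l!<1$, we have $e^{\pm Y}\le1\pm Y+Y^2$. Multiplying by $e^{\pm S_j}/2$ and adding gives

$$
\cosh S_{j+1}\le(1+Y^2)\cosh S_j+Y\sinh S_j .
$$

By (1), the last term has nonpositive conditional mean, because $s\sinh s\ge0$ for all real $s$. Therefore

$$
\mathbf E_j\cosh S_{j+1}\le(1+2\sigma^2)\cosh S_j .
$$

Taking expectations and starting from $S_0=0$, we obtain $\mathbf E\cosh S_m\le(1+2\sigma^2)^m\le e^{2m\sigma^2}$. ∎

## 4. Complete convergence of the dependent bootstrapped means

We can now prove the main theorem of [20].

**THEOREM.** *In the setting of section 2, let $\{a_n,n\ge1\}$ be positive numbers such that*

$$
\text{(i)}\quad \frac{\log n}{m(n)a_n}\max_{1\le i\le n}|X_i|\to0\quad\text{a.s.},
\qquad
\text{(ii)}\quad \frac{\log n}{n\,m(n)a_n^2}\sum_{i=1}^nX_i^2\to0\quad\text{a.s.}
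$$

*Then, for almost every $\omega$, all real $r$, and all $\varepsilon>0$,*

$$
\sum_{n=1}^\infty n^r\,\mathbf P^*\bigl\{|D_n^{(\omega)}|\ge\varepsilon a_n\bigr\}<\infty .
$$

The following variants will be checked after the proof.

*Remarks.* 1. As observed in [20, Remark 4], one may replace $X_i$ by $X_i-\overline X_n$ in (i) and (ii).

2. If (ii) holds, it is enough that the sequence in (i) be almost surely bounded.

3. The same proof covers the classical bootstrap, which is the setting of [11].

*Proof of the theorem.* Fix an $\omega$ at which both limits hold, and omit it from the notation. Fix $r$ and $\varepsilon$, and put $c=|r|+3$. For $n\ge2$, replace every copy of $X_i$ in the population by

$$
y_i=\frac{c\log n}{\varepsilon\,m(n)a_n}\,(X_i-\overline X_n).
$$

The new population has sum zero and mean square $\sigma^2=n^{-1}\sum_{i=1}^ny_i^2$. The sum of the $m(n)$ items drawn is $S=(c\log n)D_n/(\varepsilon a_n)$.

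Centering at most doubles the largest absolute value and does not increase the sum of squares. Hence (i) and (ii) give

$$
\max_{1\le i\le n}|y_i|\to0,\qquad
\frac{m(n)\sigma^2}{\log n}
=\frac{c^2}{\varepsilon^2}\,\frac{\log n}{n\,m(n)a_n^2}\sum_{i=1}^n(X_i-\overline X_n)^2\to0. \tag{2}
$$

So for all large $n$ the lemma applies and yields $\mathbf E^*\cosh S\le n$. If $|D_n|\ge\varepsilon a_n$, then $|S|\ge c\log n$ and $\cosh S\ge n^c/2$. By Markov's inequality, for all large $n$,

$$
n^r\,\mathbf P^*\{|D_n|\ge\varepsilon a_n\}\le2n^{r+1-c}\le2n^{-2},
$$

and the series converges. ∎

*Verification of the remarks.* The hypotheses were used only through (2), which involves only the centered observations. This proves Remark 1.

Under the hypotheses of Remark 2, we have $|y_i|\le b$ for some $b=b(\omega,r,\varepsilon)$ independent of $n$. Taylor's formula gives $e^{\pm Y}\le1\pm Y+e^bY^2/2$, so the proof of the lemma gives $\mathbf E^*\cosh S\le\exp\{e^bm(n)\sigma^2\}$. By the second limit in (2), this is again at most $n$ for large $n$.

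For Remark 3, omit the reduction to $m\le N/2$ and replace (1) by $\mathbf E_jY=0$ and $\mathbf E_jY^2=\sigma^2$.

For completeness we also derive the corollary of [20], under the moment condition used in its proof there. The classical truncation argument for the Marcinkiewicz–Zygmund strong law takes the place of Lemmas 2–6 of that paper.

**COROLLARY.** *Let $\{X_n,n\ge1\}$ be identically distributed, with arbitrary dependence. Let $m(n)=n$ and $0<\alpha<2$, and suppose that $\mathbf E\bigl[|X_1|^\alpha\log^\alpha(e+|X_1|)\bigr]<\infty$. Then, for almost every $\omega$, all real $r$, and all $\varepsilon>0$,*

$$
\sum_{n=1}^\infty n^r\,\mathbf P^*\Bigl\{\Bigl|\sum_{j=1}^n\bigl(\widehat X^{(\omega)}_{n,j}-\overline X_n(\omega)\bigr)\Bigr|\ge\varepsilon n^{1/\alpha}\Bigr\}<\infty .
$$

*Proof.* Put $Z_i=X_i^2\log^2(e+|X_i|)$. These variables are identically distributed, so

$$
\mathbf E\sum_{i=1}^\infty\min\{1,Z_ii^{-2/\alpha}\}
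\le\mathbf E\int_0^\infty\min\{1,Z_1t^{-2/\alpha}\}\,dt
=\frac{2}{2-\alpha}\,\mathbf EZ_1^{\alpha/2}<\infty .
$$

Thus $\sum_iZ_ii^{-2/\alpha}<\infty$ a.s., and Kronecker's lemma gives $n^{-2/\alpha}\sum_{i=1}^nZ_i\to0$ a.s.

Choose $\delta>0$ with $1+2\delta<2/\alpha$. Separating the cases $|X_i|\le n^\delta$ and $|X_i|>n^\delta$, we obtain

$$
Q_n:=\frac{\log^2n}{n^{2/\alpha}}\sum_{i=1}^nX_i^2
\le n^{1+2\delta-2/\alpha}\log^2n+\frac1{\delta^2n^{2/\alpha}}\sum_{i=1}^nZ_i\to0\quad\text{a.s.}
$$

Take $a_n=n^{1/\alpha-1}$. For $n\ge2$, the expression in (i) is at most $Q_n^{1/2}$ and the expression in (ii) equals $Q_n/\log n$. The theorem therefore applies. ∎
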